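# The Spatial Envelope on a Fixed Domain: Limit Law and Exact Worst-Case Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envelope models reduce a multivariate response in order to estimate regression coefficients more precisely. The *spatial envelope* carries this idea to correlated data, with the guarantee that it is asymptotically no less efficient than generalized least squares (GLS). That guarantee presumes that information about the coefficients grows like the number of sites. When a fixed region is sampled more densely and the covariates are smooth, this information stays bounded. In this article, we determine what the estimator does then. We give a necessary and sufficient condition for consistency of the estimated subspace, and a non-normal limit law involving the Gaussian orthogonal ensemble. With $p$ covariates, the correct envelope dimension $u$, and a growing number of responses, the worst-case ratio of the limiting risk to that of GLS converges to
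$$\min\Big\{\frac{5u}{4p},\ 1+\frac{u}{4p},\ \frac32\Big\}.$$
Thus the advantage over GLS survives if $u<4p/5$ and can be reversed if $u>4p/5$.

## 1 Introduction

Monitoring networks for air, soil and climate record several responses at each site. A standard model for such data is
$$Y(s)=\alpha+\beta X(s)+\epsilon(s),\qquad \operatorname{Cov}\{\epsilon(s),\epsilon(t)\}=\rho(s,t)\,V, \tag{1}$$
where $Y(s)\in\mathbb R^r$ is the response, $X(s)\in\mathbb R^p$ is a vector of fixed covariates, $\epsilon$ is a centered Gaussian field, $\rho$ is a correlation function, and $V$ is positive definite.

The envelope method of Cook, Li and Chiaromonte (2010) estimates $\beta$ inside the smallest reducing subspace of $V$ that contains its columns. Rekabdarkolaee, Wang, Naji and Fuentes (2020) adapted it to (1), and stated that its asymptotic variance never exceeds that of the unrestricted estimator. Later versions treat coregionalization (May, Biesecker and Rekabdarkolaee, 2022), predictor reduction (May and Rekabdarkolaee, 2022) and penalized basis models (Krock, 2026). For independent data, Eck and Cook (2017) addressed the variability caused by selecting the dimension, and Kwon and Zou (2025) found high-dimensional risk limits with the subspace known.

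The efficiency guarantee rests on Shapiro (1986), and needs a $\sqrt n$-consistent unrestricted estimator. However, the simulations of Rekabdarkolaee et al. add sites to the unit square, and their application regresses pollutants on weather over one region. On a fixed region, the coefficient of a smooth covariate cannot be estimated consistently (Stein, 1999; see also Bolin and Wallin, 2024, and Datta and Stein, 2025). Yet, given $\rho$, the matrix $V$ is still estimated at rate $\sqrt n$, and the envelope is spanned by its eigenvectors. Can the envelope be recovered when the coefficients cannot, and does it still help? To our knowledge this question has not been studied. We show that the likelihood can prefer a subspace orthogonal to the signal, even when the model and its dimension are correct, and we find the exact worst-case cost for many responses.

Section 2 reviews the estimator and Section 3 sets up the fixed-domain problem. Section 4 states the results, Section 5 treats prediction, and Section 6 concludes. The proofs for Section 4 are in the Appendix.

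## 2 Brief Review of the Spatial Envelope

Throughout, $P$ is an orthogonal projection, $Q=I-P$, $[A,B]=AB-BA$, and $\|\cdot\|$ is the Frobenius norm. For a subspace $\mathcal B$, let $\mathcal E_V(\mathcal B)$ be the smallest $V$-invariant subspace containing $\mathcal B$. It is the direct sum of the projections of $\mathcal B$ on the eigenspaces of $V$. The envelope is $\mathcal E=\mathcal E_V(\operatorname{span}\beta)$, and its dimension satisfies $0<u<r$. The restrictions $\Omega_1$ and $\Omega_0$ of $V$ to $\mathcal E$ and $\mathcal E^\perp$ are the material and immaterial covariances.

Let $\mathbf Y$ and $\mathbf X$ be the data matrices at $s_1,\dots,s_n$, and let $R_n=\{\rho(s_i,s_j)\}$ be nonsingular. Put
$$R_n^c=R_n^{-1}-\frac{R_n^{-1}\mathbf 1\mathbf 1^TR_n^{-1}}{\mathbf 1^TR_n^{-1}\mathbf 1},\qquad M_n=\mathbf X^TR_n^c\mathbf X,$$
and assume $M_n>0$ for large $n$. The GLS estimator and the residual covariance are
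$$\tilde\beta=\mathbf Y^TR_n^c\mathbf XM_n^{-1},\qquad S=n^{-1}(\mathbf Y^TR_n^c\mathbf Y-\tilde\beta M_n\tilde\beta^T).$$
They are independent, $V^{-1/2}(\tilde\beta-\beta)M_n^{1/2}$ has independent standard normal entries, and $nS$ is Wishart with scale $V$ and $n-p-1$ degrees of freedom.

The spatial envelope estimator maximizes the likelihood at dimension $u$. It equals $\hat\beta=\hat P\tilde\beta$, where $\hat P$ minimizes
$$\Lambda_n(P)=n\log\det\{PSP+Q(S+n^{-1}\tilde\beta M_n\tilde\beta^T)Q\}-n\log\det S$$
over projections of rank $u$. We study this exact maximizer, which centers the data at their GLS means rather than their arithmetic means. As in the asymptotic theory of Rekabdarkolaee et al. (2020), we treat $\rho$ as known. Theorem 4 allows an estimated range.

## 3 Sampling a Fixed Domain

Let $s_1,s_2,\dots$ be distinct points of a bounded set $D\subset\mathbb R^d$. For a function $f$ with vector of values $\mathbf f$, the quantity $\|f\|_n^2=\mathbf f^TR_n^{-1}\mathbf f$ increases with $n$. It is bounded exactly when $f$ agrees at the sites with an element of the reproducing kernel Hilbert space $\mathcal H$ of $\rho$. Since $c^TM_nc=\min_a\|c^TX-a\|_n^2$, the matrices $M_n$ also increase. Define
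$$\mathcal N=\{c:\ \sup_n c^TM_nc<\infty\},\qquad \mathcal K=\mathcal E_V(\beta\mathcal N^\perp)\subseteq\mathcal E .$$
Thus $\mathcal N$ indexes the smooth combinations of covariates, and $\mathcal K$ is the part of the envelope generated by the remaining coefficients.

We call the covariates *smooth* if $\mathcal N=\mathbb R^p$. For a Matérn correlation with smoothness $\nu$, the space $\mathcal H$ consists of the restrictions to $D$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. In the plane with $\nu\le1$, all twice continuously differentiable covariates on $\mathbb R^2$ are therefore smooth.

For smooth covariates $M_n\to M$, and the following limit problem arises. Put
$$\mu=V^{-1/2}\beta M^{1/2},\qquad Z=\mu+\xi,$$
where $\xi$ is an $r\times p$ matrix of independent standard normals. A matrix from the Gaussian orthogonal ensemble (GOE) is symmetric, with otherwise independent centered normal entries of variance 1 off the diagonal and 2 on it. Let $W$ be block diagonal, with one GOE block on each eigenspace of $V$. The blocks are independent of one another and of $\xi$. Let $\mathcal P$ be the set of projections of rank $u$ that commute with $V$, and let $P_*$ minimize
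$$C(P)=\|QZ\|^2+\|QWP\|^2,\qquad P\in\mathcal P. \tag{2}$$

We compare estimators by the standardized loss $L_n(b)=\|V^{-1/2}(b-\beta)M_n^{1/2}\|^2$, for which GLS has risk exactly $rp$. The relative risk of the spatial envelope is
$$\mathcal R(\beta,V)=\lim_{n\to\infty}\frac{E\,L_n(\hat\beta)}{rp}.$$
The usual efficiency guarantee corresponds to $\mathcal R\le1$.

## 4 Theoretical Properties

We first decide when the subspace can be recovered. The covariates are arbitrary here.

**Theorem 1:** We have $\hat QP_{\mathcal K}\to0$ in probability. Moreover, $\hat P\to P_{\mathcal E}$ in probability if and only if $\mathcal K=\mathcal E$. If $\mathcal K\ne\mathcal E$, there is a parameter $(\alpha',\beta',V)$ with envelope dimension at most $u$ and $\operatorname{span}\beta'\not\subseteq\mathcal E$, under which the whole data sequence has an equivalent law.

By the last statement, any estimator that finds $\mathcal E$ at $\beta$ also returns $\mathcal E$ at $\beta'$, where it is wrong. On the other hand, one rough covariate can suffice for consistency, provided that $V$ generates the whole envelope from its coefficient. The proof is in section 7.2.

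**Theorem 2:** Suppose the covariates are smooth. Then $P_*Z$ is almost surely unique,
$$V^{-1/2}\hat\beta M_n^{1/2}\to P_*Z\ \text{ in distribution},\qquad \mathcal R(\beta,V)=\frac{E\|P_*Z-\mu\|^2}{rp}.$$

This is a projection limit in the spirit of Chernoff (1954). The GOE blocks are those that Anderson (1963) found for tied eigenvalues in principal components.

**Corollary 1:** If in addition $V$ has distinct eigenvalues, then $P_*$ keeps the $u$ longest rows of $Z$ in the eigenbasis of $V$. For $u=p=1$, any $r\ge2$, and all large $\|\mu\|$, the limiting mean squared error of $\hat\beta$ along $\mathcal E$ exceeds that of GLS.

Both results are proved in section 7.3. Tied eigenvalues have a much larger effect, because $P$ can then turn toward the noise $\xi$, restrained only by $W$. The next lemma solves this problem exactly.

For an integer $k\ge0$ and $1\le j\le p$, let $k_j$ count the integers in $\{1,\dots,k\}$ congruent to $j$ modulo $p$. Call weights $w$ *admissible* if $w_1\ge\dots\ge w_p\ge w_1/(1+w_1)>0$, and put
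$$F_k(w)=\sum_{j=1}^p\frac{w_j}{1+k_jw_j}.$$

**Lemma 1:** Fix $k,p\ge1$. Let $W$ be an $m\times m$ GOE matrix, and let $e_1,\dots,e_{2p}$ be orthonormal vectors independent of $W$. For $P$ of rank $k$, define
$$f(P,w)=\sum_{j\le p}w_j\|Qe_j\|^2+\frac{\|QWP\|^2}{m},\qquad g(P)=\sum_{j>p}\|Pe_j\|^2 .$$
As $m\to\infty$, uniformly in $P$ and in admissible $w$,
$$\min_Pf(P,w)=F_k(w)+o_p(1),\qquad f(P,w)\ge F_k(w)+\frac{g(P)^2}{4k}-o_p(1).$$

The proof is in section 7.4. For $p=1$, it shows that assigning $k$ dimensions to an $m$-dimensional eigenspace of pure noise lowers its contribution to (2) from about $m$ to about $m/(k+1)$. A true signal has to compete with this gain. Our main result gives the worst outcome of that competition.

**Theorem 3:** Fix $u$ and $p$, and suppose the covariates are smooth. Then
$$\lim_{r\to\infty}\ \sup_{\beta,V}\ \mathcal R(\beta,V)=\Psi:=\min\Big\{\frac{5u}{4p},\ 1+\frac{u}{4p},\ \frac32\Big\},$$
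where the supremum is over all models with envelope dimension $u$. If it is restricted to models in which $\Omega_1$ and $\Omega_0$ share no eigenvalue, the limit is $\frac54\min(u/p,1)$.

Hence, for large $r$, the envelope improves on GLS in every model when $u<4p/5$, and is worse in some models when $u>4p/5$. A coefficient matrix of full column rank forces $u\ge p$.

The mechanism is clearest in the special case that Rekabdarkolaee et al. (2020) use for illustration: one covariate, $\Omega_1=\sigma_1^2$ and $\Omega_0=\sigma_0^2I_{r-1}$. For $\sigma_0\ne\sigma_1$ and bounded $M_n$, their variance formula predicts $\mathcal R=1/r$.

**Corollary 2:** In this case, let the covariate be smooth, $\sigma_0\ne\sigma_1$, and $M\|\beta\|^2/\sigma_1^2=\tau r$. As $r\to\infty$,
$$\mathcal R\to\begin{cases}\tau+\frac34,&0<\tau<\frac12,\\ 0,&\tau>\frac12.\end{cases}$$
For $\tau<1/2$, we have $P_*\beta=0$ with probability tending to one.

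Below the threshold the fitted envelope is orthogonal to the true one, although the signal is $\sqrt{\tau r}$ standard errors from zero. Theorem 3 and Corollary 2 are proved in sections 7.5 and 7.6.

**Theorem 4:** Let $d\le3$, and let $\rho$ be Matérn with known smoothness and with range $\theta$ in a compact interval $\Theta\subset(0,\infty)$. Compute $\hat P$ and $\hat\beta$ with an estimate $\hat\theta\in\Theta$.

(a) Theorem 1 holds for every $\hat\theta$, including the joint maximum likelihood estimate.

(b) Suppose that $\lim_r\sup_{\alpha,\beta,V}\limsup_n\Pr(|\hat\theta-\theta|>\delta)=0$ for every $\delta>0$. Such estimates exist. Then the risk limits in Theorem 3 and Corollary 2 hold with $\mathcal R$ defined by either the upper or the lower limit in $n$.

The proof is in section 7.7.

## 5 Prediction

The failure above is invisible in interpolation error. The argument follows the treatment of misspecified means in Stein (1999). Suppose that $\rho$ is known and continuous, the sites are dense in $D$, and the constant function and the covariates belong to $\mathcal H$. Let $I_n$ denote simple kriging interpolation and $\sigma_n^2(s)$ its variance under $\rho$. The plug-in predictor has error
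$$\hat Y(s)-Y(s)=-(\epsilon-I_n\epsilon)(s)+(\hat\alpha-\alpha)(1-I_n1)(s)+(\hat\beta-\beta)(X-I_nX)(s).$$
The first term is independent of the data and has covariance $\sigma_n^2(s)V$. For $f\in\mathcal H$, we have $|(f-I_nf)(s)|\le\sigma_n(s)\|f-I_nf\|_{\mathcal H}$, and the last norm tends to zero. Both $\hat\alpha$ and $\hat\beta$ have bounded second moments, because $\|\hat\beta\|\le\|\tilde\beta\|$ and the GLS mean of $X$ is bounded. Therefore, uniformly in $s$,
$$E\{\hat Y(s)-Y(s)\}\{\hat Y(s)-Y(s)\}^T=\sigma_n^2(s)\{V+o(1)\}.$$
This holds for every fitted dimension from $0$ to $r$. To first order, interpolation error cannot distinguish a correct envelope from an orthogonal one.

## 6 Conclusion

On a fixed domain, the envelope is recovered exactly when the rough covariates generate it. With smooth covariates the estimator selects among the reducing subspaces of $V$, and with many responses its risk can exceed that of GLS by up to one half. The proof of Theorem 2 uses only the convergence of $\beta M_n^{1/2}$. Theorems 2 and 3 therefore also describe the ordinary envelope for independent data with coefficients of order $n^{-1/2}$.

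The limits are taken first in $n$ and then in $r$, so eigenvalue gaps that shrink with $n$ are not covered. We have not determined the worst-case constant for joint maximum likelihood estimation of the range, or assessed numerically how large $r$ must be. These questions, and the extension to nonseparable covariances, remain open.

## 7 Appendix: Theoretical Results

### 7.1 Expansion of the likelihood

Put $S_P=PSP+QSQ$, $A=S_P^{-1/2}QSPS_P^{-1/2}$ and $G=S_P^{-1/2}Q\tilde\beta M_n^{1/2}$. Since $\det S=\det S_P\det(I-AA^T)$,
$$\Lambda_n(P)=-n\log\det(I-AA^T)+n\log\det(I+GG^T/n)\ge n\|A\|^2+n\log(1+\|G\|^2/n).$$
Define
$$\Phi_n(P)=\tfrac n2\|V^{-1/2}[S,P]V^{-1/2}\|^2+\|V^{-1/2}Q\tilde\beta M_n^{1/2}\|^2 .$$
The eigenvalues of $S_P$ lie between the extreme eigenvalues of $S$, and $[S,P]=QSP-PSQ$. Suppose $S\to V$. Then, along any sequence $P_n$, $\Lambda_n(P_n)$ is bounded if and only if $\Phi_n(P_n)$ is. In that case $S_{P_n}\to V$, and expanding the logarithms gives $\Lambda_n(P_n)-\Phi_n(P_n)\to0$.

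Fix $P_0\in\mathcal P$. If $Q_0\beta=0$, then $\Lambda_n(P_0)$ is $O_p(1)$ and its law does not depend on $(\alpha,\beta)$. Since $\Lambda_n(\hat P)\le\Lambda_n(P_0)$, we obtain
$$\sqrt n\,\|[V,\hat P]\|+\|\hat Q\beta M_n^{1/2}\|=O_p(1), \tag{3}$$
uniformly over $\alpha$ and over $\beta$ with $Q_0\beta=0$.

### 7.2 Proof of Theorem 1

Let $P$ be a limit point of any sequence of projections along which the left side of (3) is bounded. Then $P$ commutes with $V$. By monotonicity of $M_n$, we have $\sup_l\|Q\beta M_l^{1/2}\|<\infty$, so the rows of $Q\beta$ lie in $\mathcal N$. The range of $P$ therefore contains $\beta\mathcal N^\perp$, and hence $\mathcal K$. Compactness and (3) give $\hat QP_{\mathcal K}\to0$. If $\mathcal K=\mathcal E$, equality of ranks gives consistency.

Suppose $\mathcal K\ne\mathcal E$. Take unit eigenvectors $v\in\mathcal E\cap\mathcal K^\perp$ and $w\in\mathcal E^\perp$ of $V$, and put $c=\beta^Tv$. Then $c\in\mathcal N$, and $c\neq0$ by minimality of $\mathcal E$. The minimizers of $\|c^TX-a\|_n$ over $a$ are bounded, since $|f(s_1)|\le\|f\|_n$. A limit point $a$ of them satisfies $\sup_n\|c^TX-a\|_n<\infty$. For $t\ne0$, set
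$$\alpha_t=\alpha-a(tw-v),\qquad \beta_t=\beta+(tw-v)c^T .$$
The mean changes by $(tw-v)(c^TX-a)$, so the laws are equivalent by the Cameron–Martin theorem. The columns of every $\beta_t$ lie in the $u$-dimensional reducing subspace obtained from $\mathcal E$ by exchanging $v$ for $w$. Also $Q_{\mathcal E}\beta_t=twc^T\ne0$. This proves the last statement.

If $\hat P\to P_{\mathcal E}$ under $\beta$, the same holds under each $\beta_t$. For a fixed $l$ with $M_l>0$, it follows that
$$\|\hat Q\beta_tM_n^{1/2}\|\ge\|\hat Q\beta_tM_l^{1/2}\|\to|t|\,\|M_l^{1/2}c\|.$$
For large $t$ this contradicts the uniformity in (3). ∎

### 7.3 Proof of Theorem 2 and Corollary 1

The pair
$$Z_n=V^{-1/2}\tilde\beta M_n^{1/2},\qquad W_n=\sqrt n\,(V^{-1/2}SV^{-1/2}-I)$$
converges in law to $(Z,\bar W)$, where $\bar W$ is an $r\times r$ GOE matrix independent of $Z$. By Skorokhod's representation we may assume almost sure convergence. Let $W$ be the block diagonal part of $\bar W$. If $P_n\to P\in\mathcal P$, then
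$$\sqrt n\,V^{-1/2}[S,P_n]V^{-1/2}=\sqrt n\,V^{-1/2}[V,P_n]V^{-1/2}+[\bar W,P]+o(1). \tag{4}$$
The first term on the right has zero diagonal blocks. Since $\frac12\|[W,P]\|^2=\|QWP\|^2$, it follows that $\liminf\Phi_n(P_n)\ge C(P)$.

Conversely, solve $V^{-1/2}[V,N]V^{-1/2}=W-\bar W$ block by block for a skew-symmetric $N$. Given $P\in\mathcal P$, put $P_n=e^{N/\sqrt n}Pe^{-N/\sqrt n}$. Then $\sqrt n[V,P_n]\to[V,[N,P]]=[[V,N],P]$. Hence (4) tends to $[W,P]$, and $\Phi_n(P_n)\to C(P)$. By section 7.1, every limit point of $\hat P$ therefore belongs to $\mathcal P$ and minimizes $C$.

The function $Z\mapsto\max_{P\in\mathcal P}(\|PZ\|^2-\|QWP\|^2)$ is convex, and $2P_*Z$ is a subgradient for every minimizer $P_*$ of $C$. A convex function is differentiable almost everywhere, so $P_*Z$ is almost surely unique. This gives the limit law. The risks converge because $L_n(\hat\beta)$ is at most a constant times $1+\|Z_n\|^2$.

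For distinct eigenvalues, $QWP=0$ on $\mathcal P$, which gives the first part of the corollary. For $u=p=1$, write $\mu=(t,0,\dots,0)^T$ with $t>0$. The standardized excess error along $\mathcal E$ is
$$E\big[(t^2-\xi_1^2)\,1\{|Z_1|<\max_{j>1}|Z_j|\}\big].$$
The integrand is negative only if $|\xi_1|>t$, and that part has size at most $e^{-t^2/2+o(t^2)}$. The event $\{-t/2-1<\xi_1<-t/2,\ Z_2>t/2\}$ contributes $e^{-t^2/4+o(t^2)}$. The excess is therefore positive for large $t$. ∎

### 7.4 Proof of Lemma 1

Let $\varsigma$ be the semicircle law on $[-2,2]$, and let $J$ be multiplication by $x$ on $\mathcal G=L^2(\varsigma;\mathbb R^{2p})$. Write $e_1,\dots,e_{2p}$ also for the constant coordinate functions. In the Chebyshev basis, $J=U+U^T$, where $U$ is a direct sum of $2p$ unilateral shifts. Thus $U^TU=I$ and $I-UU^T=\sum_je_je_j^T$. Steps 1 and 2 prove the lemma without error terms for $J$ in place of $W/\sqrt m$.

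*Step 1: lower bound.* We compare a compression of $U$ with its transpose, an idea that goes back to Halmos (1968). Let $\Gamma:\mathbb R^k\to\mathcal G$ be an isometry onto the range of $P$. Put
$$T=\Gamma^TU\Gamma,\quad A=QU\Gamma,\quad B=QU^T\Gamma,$$
$$v=\Gamma^T(e_1,\dots,e_p),\quad v'=\Gamma^T(e_{p+1},\dots,e_{2p}).$$
Then
$$A^TA=I-T^TT,\qquad B^TB=I-TT^T-vv^T-v'v'^T .$$
Let $a_i^2$, $b_i^2$ and $c_i^2$ be the eigenvalues, in increasing order, of $B^TB$, $I-TT^T-vv^T$ and $I-TT^T$. Set $b_i=1$ for $i>k$. Weyl's inequalities give
$$0\le a_i\le b_i\le c_i\le b_{i+p}\le1 .$$
Since $T$ is square, the $c_i$ are the singular values of $A$. The Frobenius distance between two matrices is at least the distance between their ordered singular values (Mirsky, 1960). Also $g(P)=\sum(b_i^2-a_i^2)\le2\sum(b_i-a_i)$. Hence
$$\|QJP\|^2=\|A+B\|^2\ge\sum_{i\le k}(c_i-a_i)^2\ge\sum_{i\le k}(c_i-b_i)^2+\frac{g(P)^2}{4k}. \tag{5}$$

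Write $q_j=\|Qe_j\|^2$. The identity $\|v\|^2=\sum(c_i^2-b_i^2)$ gives
$$\sum_{j\le p}q_j=\sum_{j\le p}b_j^2+\sum_{i\le k}(b_{i+p}^2-c_i^2).$$
As $vv^T\le TT^T+vv^T$, the $j$th largest eigenvalue of $v^Tv$ is at most $1-b_j^2$. A sum of $l$ diagonal entries is at most the sum of the $l$ largest eigenvalues, so $\sum_{j\le l}q_j\ge\sum_{j\le l}b_j^2$ for $l\le p$. Summation by parts and (5) now yield
$$f(P,w)-\frac{g(P)^2}{4k}\ge\sum_{j\le p}w_jb_j^2+\sum_{i\le k}\big\{(c_i-b_i)^2+w_p(b_{i+p}^2-c_i^2)\big\}. \tag{6}$$

Fix $j$ and put $\omega_l=w_j/(1+lw_j)$. Then $\omega_{l+1}=\omega_l/(1+\omega_l)$, and $\omega_{l+1}\le w_p$ by admissibility. For $i=j+lp\le k$,
$$\omega_lb_i^2+(c_i-b_i)^2+w_p(b_{i+p}^2-c_i^2)\ge\omega_{l+1}c_i^2+w_p(b_{i+p}^2-c_i^2)\ge\omega_{l+1}b_{i+p}^2 .$$
Iterating, the terms of (6) in residue class $j$ sum to at least $\omega_{k_j}$. The right side of (6) is thus at least $F_k(w)$.

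*Step 2: attainment.* We construct one shift, together with a projection of rank $k\ge1$, in the form of a lattice filter (compare Gray and Markel, 1973). Take an orthonormal basis consisting of $g_1,\dots,g_k$ and of $h_i$ for all integers $i\le k$. Given $x_0\in[0,1)$, put $x_i=x_0+i(1-x_0)/k$ and $z_i=(1-x_i^2)^{1/2}$, so that $z_k=0$. Define $e=z_0g_1+x_0h_0$ and
$$Ug_i=z_ig_{i+1}+x_ih_i,\qquad Uh_i=-x_{i-1}g_i+z_{i-1}h_{i-1}\qquad(1\le i\le k),$$
with $Uh_i=h_{i-1}$ for $i\le0$. These images and $e$ form an orthonormal basis. So $U$ is an isometry and $I-UU^T=ee^T$.

To see that $U$ is a unilateral shift, it suffices to show that $(U^T)^l\to0$ strongly. Powers of $U^T$ carry every basis vector into the $U^T$-invariant space spanned by $g_1,\dots,g_k,h_0,\dots,h_k$. Suppose a complex vector $\phi$ in this space satisfies $U^T\phi=\lambda\phi$ with $|\lambda|=1$. Then $\phi\perp e$, and $\phi\perp h$ if and only if $\phi\perp Uh$. From $\phi\perp h_{-1}$ we get $\phi\perp h_0$, and then $\phi\perp g_1$. The displayed relations give in turn $\phi\perp h_1,g_2,h_2,\dots$, so $\phi=0$. The spectral radius on this finite-dimensional space is therefore below one, as required.

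Let $P$ project on the span of the $g_i$. Then $\|Qe\|=x_0$ and $Q(U+U^T)g_i=(x_i-x_{i-1})h_i$. With weight $w$, the criterion is
$$wx_0^2+(1-x_0)^2/k, \tag{7}$$
which equals $w/(1+kw)$ at $x_0=1/(1+kw)$. Use this construction with rank $k_j$ in each coordinate $j\le p$ for which $k_j\ge1$, and the zero projection elsewhere. The resulting projection attains $F_k(w)$.

*Step 3: transfer to the GOE.* Put $H=W/\sqrt m$ and $E=(e_1,\dots,e_{2p})$. In probability, $\|H\|_{\rm op}\to2$ and the spectral distribution of $H$ tends to $\varsigma$ (Anderson, Guionnet and Zeitouni, 2010). Orthogonal invariance then gives $E^T1_\Delta(H)E\to\varsigma(\Delta)I_{2p}$ for every interval $\Delta$. Passing to subsequences, we may take these limits to hold almost surely for all intervals with rational or infinite endpoints.

Divide $[-2,2]$ into $l$ equal intervals, and extend the outer two to half-lines. For each interval $\Delta$, map the corresponding spectral subspace of $H$ isometrically into the functions supported on $\Delta$. Do so in such a way that the columns of $1_\Delta(H)E\{E^T1_\Delta(H)E\}^{-1/2}$ go to $\varsigma(\Delta)^{-1/2}1_\Delta e_j$. The direct sum is an isometry $O_m:\mathbb R^m\to\mathcal G$. It satisfies $O_me_j\to e_j$ and $\limsup\|JO_m-O_mH\|_{\rm op}\le4/l$, and its range contains the step functions of the partition.

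Two nearby orthonormal systems of fixed finite size are related by an orthogonal map near the identity. Let $l\to\infty$ slowly, and compose with such maps. We obtain isometries with
$$O_me_j=e_j,\qquad\|JO_m-O_mH\|_{\rm op}\to0,\qquad O_mO_m^T\to I\ \text{strongly}.$$
The map $P\mapsto O_mPO_m^T$ preserves every $\|Qe_j\|$. It changes the remaining term of $f$ by $o(1)$, uniformly over rank $k$. Step 1 therefore gives the lower bound.

Conversely, the range of a fixed projection of rank $k$ in $\mathcal G$ can be moved into the range of $O_m$ by orthogonal maps that fix every $e_j$ and tend to the identity. Its criterion is thus attained in $\mathbb R^m$ up to $o(1)$, uniformly in $w$. Rounding $x_0$ down to a multiple of $\delta$ increases (7) by at most $2\delta$. Finitely many projections therefore serve for all $w$, to within $2p\delta$. This gives the uniform upper bound. ∎

### 7.5 The loss in one eigenspace

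Here $Z=\mu+\xi$ is $m\times p$, $W$ is a single GOE matrix, and $\mu$ may depend on $m$. Let $y_1\ge\dots\ge y_p\ge1$ be the eigenvalues of $I+\mu^T\mu/m$. Let $C(k)$ be the minimum of $C(P)$ over rank $k$, and put
$$\ell_k(y)=\sum_{j=1}^p\Big\{1+\frac{y_j-2}{(1+k_jy_j)^2}\Big\}.$$

**Lemma 2:** Fix $k\ge0$, and suppose $y_{k+1}$ is bounded if $k<p$. As $m\to\infty$, $C(k)/m=F_k(y)+o_p(1)$. Any random $P$ of rank $k$ with $C(P)\le C(k)+o_p(m)$ satisfies
$$\|PZ-\mu\|^2/m\le\ell_k(y)+o_p(1),$$
with equality if $y_1$ is bounded.

**Proof:** The case $k=0$ is immediate. Otherwise, pass to a subsequence on which each $y_j$ converges in $[1,\infty]$. With $G=mI+\mu^T\mu$, second moments give
$$G^{-1/2}(Z^T\xi-mI)=O_p(1),\qquad G^{-1/2}Z^TZG^{-1/2}=I+O_p(m^{-1/2}). \tag{8}$$
The squared singular values of $Z$ are therefore $my_j\{1+o_p(1)\}$. Let $e_1,\dots,e_p$ be its left singular vectors. Complete them by $E'=(e_{p+1},\dots,e_{2p})$ to an orthonormal system whose span contains the columns of $\xi$, independently of $W$.

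Then $C(P)/m=\{1+o_p(1)\}f(P,y)$ uniformly in $P$. Since $F_k(y)$ is bounded, Lemma 1 gives the first claim. For the given $P$, it also gives $g(P)=o_p(1)$ and, for all admissible $w$,
$$\sum_j(y_j-w_j)q_j\le F_k(y)-F_k(w)+o_p(1)=\sum_j\frac{y_j-w_j}{(1+k_jy_j)(1+k_jw_j)}+o_p(1),$$
where $q_j=\|Qe_j\|^2$. Taking $w_j=\min(y_j,K)$ with $K$ large shows that $y_jq_j=o_p(1)$ whenever $y_j\to\infty$. Next take $w_j=y_j-h(y_j-2)$, divide by $h$, and let $h\downarrow0$. This gives
$$\sum_j(y_j-2)q_j\le\sum_j\frac{y_j-2}{(1+k_jy_j)^2}+o_p(1). \tag{9}$$
If $y_1$ is bounded, small negative $h$ also gives admissible weights, and (9) is an equality.

It remains to evaluate
$$\|PZ-\mu\|^2=\|\xi\|^2-2\langle\xi,QZ\rangle+\|QZ\|^2,$$
in which $\|QZ\|^2=m\sum y_jq_j+o_p(m)=O_p(m)$. Let $\Pi$ project on the column space of $Z$. By (8), $\Pi\xi=mZ(Z^TZ)^{-1}+O_p(1)$, so
$$\langle\Pi\xi,QZ\rangle=m\sum_jq_j+o_p(m).$$
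Since $E'^TQe_j=-E'^TPe_j$, we have $\|E'^TQe_j\|^2\le\min\{g(P),q_j\}$. Hence $y_j\|E'^TQe_j\|^2=o_p(1)$, whether $y_j$ is bounded or not. It follows that
$$|\langle(I-\Pi)\xi,QZ\rangle|\le\|\xi\|\,\|E'^TQZ\|=o_p(m).$$
Thus $\|PZ-\mu\|^2/m=p+\sum_j(y_j-2)q_j+o_p(1)$, and (9) completes the proof. ∎

### 7.6 Proof of Theorem 3 and Corollary 2

Consider any sequence of models with $r\to\infty$. For later use, let $P\in\mathcal P$ be any random projection with $C(P)\le\min C+o_p(r)$. Put $L=\|PZ-\mu\|^2=\|P\xi\|^2+\|Q\mu\|^2$. Then
$$L^{1/2}\le\|\xi\|+C(P)^{1/2},\qquad\min C\le C(P_{\mathcal E})\le\|\xi\|^2+\|WP_{\mathcal E}\|^2. \tag{10}$$
So $L\le Kr$ with probability tending to one, for a constant $K=K(u,p)$. For $P=P_*$, the ratio $L/r$ has a bounded second moment. It therefore suffices to work in probability.

*Reduction to single eigenspaces.* Index the eigenspaces by $\lambda$. Write $m_\lambda$, $L_\lambda$ and $C_\lambda(k)$ for their dimensions, losses and minimal criteria. Let $k(\lambda)$ and $u(\lambda)$ be the ranks of the corresponding blocks of $P$ and $\mu$. Both sets of ranks sum to $u$. Each block of $P$ is within $o_p(r)$ of optimal for its rank. Define
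$$\Delta_\lambda=\begin{cases}C_\lambda(k(\lambda)-1)-C_\lambda(k(\lambda)),&k(\lambda)>u(\lambda),\\ C_\lambda(k(\lambda))-C_\lambda(k(\lambda)+1),&k(\lambda)<u(\lambda),\end{cases}$$
and $\Delta_\lambda=0$ otherwise. Moving one dimension from a block $\lambda$ of the first kind to a block $\lambda'$ of the second lowers $C$ by at most $o_p(r)$. Hence $\Delta_{\lambda'}\le\Delta_\lambda+o_p(r)$. The total surplus of rank equals the total deficit, so
$$L\le\sum_\lambda D_\lambda+o_p(r),\qquad D_\lambda=L_\lambda+\{k(\lambda)-u(\lambda)\}\Delta_\lambda. \tag{11}$$
At most $2u$ of the $D_\lambda$ are nonzero. Fix $\delta\in(0,1)$. Within a block, abbreviate $k=k(\lambda)$, $t=u(\lambda)$ and $m=m_\lambda$.

*Blocks with $m\le\delta r$.* Put $\zeta=\|\xi_\lambda\|+\sqrt u\,\|W_\lambda\|_{\rm op}$. By Gaussian concentration and a union bound, $\zeta^2=O(\delta r)$ in all such blocks, with probability tending to one. Let $T_i$ be the sum of the squared singular values of $\mu_\lambda$ beyond the first $i$. The Eckart–Young theorem gives
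$$|C_\lambda(i)^{1/2}-T_i^{1/2}|\le\zeta,\qquad T_k\le L\le Kr.$$
Thus $L_\lambda\le T_k+O(\sqrt\delta\,r)$, and $C_\lambda(i)=T_i+O(\sqrt\delta\,r)$ for the ranks occurring in $\Delta_\lambda$. Now $T_i=0$ for $i\ge t$, and $T_k\le(t-k)(T_k-T_{k+1})$ for $k<t$. Hence $D_\lambda\le O(\sqrt\delta\,r)$, with a constant depending only on $u$ and $p$.

*Blocks with $m>\delta r$.* There are at most $1/\delta$ of these, and $k$ takes finitely many values. When $k<p$, we have $m(y_{k+1}-1)\le L\le Kr$. Lemma 2 therefore applies to $k$ and to the other rank in $\Delta_\lambda$. For $i=lp+j$ with $1\le j\le p$, the gain from the $i$th dimension is
$$\gamma_i=F_{i-1}(y)-F_i(y)=\frac1{(l+1/y_j)(l+1+1/y_j)}. \tag{12}$$
It is nonincreasing in $i$.

Suppose $k\ge t$. Then $D_\lambda/m\le\ell_k(y)+(k-t)\gamma_k+o_p(1)$. Write
$$k-t=\sum_{j\le t}(k_j-1)+\sum_{j>t}k_j,$$
and use $\gamma_k\le\gamma_{(k_j-1)p+j}$ whenever $k_j\ge1$. The contribution of index $j$ is bounded as follows.

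- If $j>t$, then $y_j=1$. The contribution is $0$ when $k_j=0$, and otherwise at most $1-(k_j+1)^{-2}+(k_j+1)^{-1}\le5/4$.
- If $j\le t$ and $k_j=1$, it is $1+(y_j-2)/(1+y_j)^2\le13/12$.
- If $j\le t$ and $k_j\ge2$, it is at most
$$1+\frac{y_j-2}{(1+k_jy_j)^2}+\frac{y_j}{1+k_jy_j}\le1+\frac1{k_j}\le\frac32 .$$

Suppose instead that $k<t$. Then $D_\lambda/m\le\ell_k(y)-(t-k)\gamma_{k+1}+o_p(1)$. Each $j\le k$ contributes at most $13/12$, and each $j>t$ contributes $0$. For $k<j\le t$, the contribution is $y_j-1-y_{k+1}^2/(1+y_{k+1})\le0$.

Put $\psi(0)=0$, $\psi(1)=5/4$ and $\psi(i)=3/2$ for $i\ge2$. In both cases $D_\lambda/m\le\sum_j\psi(k_j)+o_p(1)$. This sum is nondecreasing in $k$ and equals $p\Psi$ at $k=u$. Sum over blocks in (11), use $\sum m_\lambda=r$, and let $\delta\downarrow0$. We get
$$L/(rp)\le\Psi+o_p(1).$$
If $\Omega_1$ and $\Omega_0$ share no eigenvalue, then $t=0$ in every block of dimension above $u$. Only the first case in the list occurs, and the bound becomes $\frac54\min(u/p,1)$.

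*Sharpness.* Put $a=\min\{(u-p)_+,p\}$ and $b=\min(u,p)$. Let $V$ have $u-a$ simple eigenvalues and one eigenspace of dimension $m=r-u+a$. On the large eigenspace, let $\mu$ have rank $a$, with $y_1=\dots=y_a=\bar y>1$. Choose
$$0<\tau<\{(1+1/\bar y)(2+1/\bar y)\}^{-1}.$$
Among the rows of $\mu$ at the simple eigenvalues, give $b$ rows squared norm $\tau m$ and the others squared norm $m$. The envelope has dimension $u$.

If $P$ has rank $k$ on the large eigenspace, it omits $k-a$ simple rows. Each omitted row adds its squared norm to both $C$ and $L$, up to $o_p(r)$, and the retained rows add $o_p(r)$. By (12), $\gamma_i>\tau$ for $i\le a+b$, and $\gamma_i<1$ for $i>a$. With probability tending to one, $k=a+b$ and exactly the $b$ weak rows are omitted. The equality case of Lemma 2 gives
$$L/r\to b\tau+\ell_{a+b}(y).$$
Let $\bar y\to\infty$ and $\tau\to1/2$. The right side tends to $b/2+a+\frac34(b-a)=(5b+a)/4=p\Psi$. The same construction with $a=0$ has disjoint spectra and gives $5b/4$. This proves Theorem 3.

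In Corollary 2 there are two choices. Keeping the material row gives $C/r\to F_0(1)=1$ and $L/r\to0$. Using the large eigenspace gives $C/r\to\tau+F_1(1)=\tau+\frac12$ and $L/r\to\tau+\ell_1(1)=\tau+\frac34$. Comparing the two criteria proves the corollary. ∎

### 7.7 Proof of Theorem 4

Put $a=\theta^{-2}$, with true value $a_0$. Let $R(a)$ be the covariance matrix for the spectral density $c(a+|\omega|^2)^{-\nu-d/2}$, where $c$ is fixed by $R(a_0)=R_n$. Rescaling a working correlation changes neither $\hat P$ nor $\hat\beta$, so we may compute them from $R(a)$.

Let $A(a)=R_n^{1/2}R(a)^{-1}R_n^{1/2}$. The logarithmic derivative of the spectral density in $a$ is negative and bounded. Thus $A$ is increasing, and $A$, $A^{-1}$ and $A'$ are bounded in operator norm, uniformly in $n$ and $a$. In particular, $M_n^{-1/2}M_n(a)M_n^{-1/2}$ equals $I+O(|a-a_0|)$ and has a bounded inverse.

For $d\le3$, Matérn laws on a bounded set with the same $\nu$ and $c$ are equivalent (Zhang, 2004, Theorem 2). By the Feldman–Hájek theorem, $A(a)^{-1}-I$ is then a compression of a Hilbert–Schmidt operator that does not depend on $n$. The singular values of $A(a)-I$ are therefore dominated by a fixed square-summable sequence. For each $a$ this gives
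$$\|A(a)-I\|=O(1),\qquad\operatorname{tr}\{A(a)-I\}=o(\sqrt n). \tag{13}$$

Let $N$ be the $r\times n$ matrix of whitened errors. Let $X_*$ be the orthonormal whitened design, formed from the normalized intercept and the GLS-centered covariates multiplied by $M_n^{-1/2}$. Put $G(a)=NAX_*(X_*^TAX_*)^{-1}$. Its last $p$ columns are $V^{-1/2}\{\tilde\beta(a)-\beta\}M_n^{1/2}$, and
$$nV^{-1/2}S(a)V^{-1/2}=NAN^T-G(X_*^TAX_*)G^T .$$
By the Cauchy–Schwarz inequality,
$$\|G(a)-G(a_0)\|^2\le|a-a_0|\int\|G'\|^2, \tag{14}$$
where the integral is over the whole parameter interval and has $L^2$ norm $O(r)$, uniformly in $n$. So $\sup_a\|G(a)\|=O_p(1)$ for fixed $r$. Applying (13) at the two endpoints and using monotonicity of $A$, we obtain
$$\sup_a\|S(a)-S(a_0)\|=o_p(n^{-1/2}). \tag{15}$$
None of these bounds involves $(\alpha,\beta)$. Hence (3) holds for any $\hat a$, and section 7.2 proves (a).

For (b), take any subsequence of $n$. By tightness, it has a further subsequence along which $Z_n$, $W_n$, $\hat P$, $\hat a$ and
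$$\Delta_n=V^{-1/2}\{\tilde\beta(\hat a)-\tilde\beta\}M_n^{1/2},\qquad T_n=M_n^{-1/2}M_n(\hat a)^{1/2}$$
converge jointly in law. By (15) and section 7.3, the limit $P$ minimizes $\|Q(Z+\Delta)T\|^2+\|QWP\|^2$ over $\mathcal P$. By (14), the risk converges to the mean of $\|P(Z+\Delta)-\mu\|^2$. Comparison with $P_{\mathcal E}$, as in (10), shows that this loss divided by $r$ has a bounded second moment.

As $r\to\infty$, the hypothesis and (14) give $TT^T=I+o_p(1)$ and $\|\Delta\|=o_p(\sqrt r)$. Hence $C(P)\le\min C+o_p(r)$, and the loss is $\|PZ-\mu\|^2+o_p(r)$. Section 7.6 now applies.

Finally, we exhibit a suitable estimate. Take a nonzero vector $b$ on the first $p+2$ sites with $\sum b_i=0$ and $\sum b_iX(s_i)=0$, and fix any $a_1$ in the interval. Choose $\hat a$ to make $b^TR(a)b$ closest to
$$r^{-1}\Big\|S(a_1)^{-1/2}\sum_ib_iY(s_i)\Big\|^2 .$$
Both quantities are proportional to $c$, so $c$ need not be known. By (15), the statistic converges in law to $b^TR(a_0)b\,\chi_r^2/r$. Since $b^TR(a)b$ is continuous and strictly decreasing in $a$, this estimate satisfies the hypothesis of (b). ∎
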